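\documentclass{article}
\usepackage[scale=0.72]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\scout}{\texttt{scout-rank}}

\title{Active Bipartite Ranking with\\ Few Rounds of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active bipartite ranking with a $\beta$-H\"older posterior on $[0,1]^d$ has a problem dependent label complexity, attained by an algorithm that waits for each label before choosing its next query. We determine how much of this interaction is needed to come within $\epsilon$ of the optimal ROC curve in sup norm, for posteriors bounded away from $0$ and $1$. With $R$ rounds of queries, the best PAC$(\epsilon,\delta)$ policy exceeds the sequential complexity by a worst case factor $\epsilon^{-\kappa_R}$, up to logarithmic terms. We compute $\kappa_R$ for every $R$, $d$ and $\beta$. For $d\geq2$ it equals $\gamma/(4(\gamma+2)^{R-1}-2)$, where $\gamma=2+d/\beta$. As a result, $(1+o(1))\log\log(1/\epsilon)/\log(4+d/\beta)$ rounds are necessary and sufficient to match the sequential complexity on all problems at once. The corresponding number for best arm identification is exponentially larger. We also show that passive learning exceeds the sequential complexity by a factor of at most $\epsilon^{-\gamma/(2\gamma+2)}$, up to a logarithm, and that this exponent is sharp.
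\end{abstract}

\section{Introduction}

A lender screening applicants and a clinician prioritising patients both need an ordering of the cases before them. In \textit{bipartite ranking}, one learns from binary labels $Y\in\{0,1\}$ a scoring function whose ordering of the inputs $X$ imitates that of the posterior $\eta(x)=\P(Y=1\mid X=x)$. Its quality is read from its ROC curve. The passive theory, where the training sample is given in advance, is well developed, see \citet{AGHHR05}, \citet{CLV08} and \citet{CV09}.

An \textit{active} learner chooses which points to label. This setting was introduced by \citet{CLC23} for piecewise constant posteriors and extended by \citet{CC25} to H\"older posteriors. The precision to which $\eta(x)$ must be learned is a gap that depends on the mass of points with a similar posterior. An active learner can sample each region according to its own gap, while a uniform sample has to be large enough for the smallest one. The \texttt{smooth-rank} algorithm of \citet{CC25} obtains this saving by choosing each query after seeing all previous labels.

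In the motivating applications, however, labels are slow. A default or a clinical outcome is observed months after the query, and only a few rounds of labelling can be carried out. Two questions therefore decide the worth of the active approach. How large can the saving over passive learning be? How much of it remains with two, three, or $R$ rounds?

Bandit theory suggests a discouraging answer to the second question. In best arm identification with smallest gap $\Delta$, attaining the problem dependent complexity requires order $\log(1/\Delta)/\log\log(1/\Delta)$ rounds \citep{TZZ19}, essentially one for each scale of the gaps. The gaps of a ranking problem also range over $\log(1/\epsilon)$ scales. We show that ranking nevertheless needs exponentially fewer rounds.

\paragraph{Our contributions} We define the \textit{price of $R$ rounds} as the smallest factor by which an $R$-round PAC$(\epsilon,\delta)$ policy can exceed the complexity of \citet{CC25}, uniformly over problems. We prove that it equals $\epsilon^{-\kappa_R}$ up to logarithmic terms, with $\kappa_R$ given in Equation \eqref{eq:kappa}. Theorem \ref{thm:ub} gives the upper bound, through a new algorithm, \scout. Theorem \ref{thm:lb} gives the lower bound, for all randomised policies with data dependent batch sizes. In every dimension $\kappa_2<1/4$ and $\kappa_3<1/24$, and the price becomes polylogarithmic after about $\log\log(1/\epsilon)/\log(4+d/\beta)$ rounds, see Corollary \ref{cor:loglog}. Theorem \ref{thm:known} treats learners who are told the complexity in advance. It includes the sharp exponent for passive learning, which is always below $1/2$. Table \ref{tab:exp} lists some values.

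\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$d/\beta$ & passive, complexity known & 2 rounds & 3 rounds & 4 rounds\\
\midrule
1 & $3/8$ & $7/30$ & $21/506$ & $7/862$\\
2 & $2/5$ & $2/11$ & $2/71$ & $2/431$\\
10 & $6/13$ & $2/9$ & $6/391$ & $2/1829$\\
\bottomrule
\end{tabular}
\caption{Exact exponent of $1/\epsilon$ in the worst case ratio to the sequential complexity.}\label{tab:exp}
\end{table}

\section{Background and Preliminaries}

\paragraph{Notation} We write $\lambda$ for the Lebesgue measure on $\cX=[0,1]^d$, $\|\cdot\|$ for the sup norm and $|J|$ for the length of an interval $J$. A number is \textit{dyadic} if it equals $2^{-k}$ for an integer $k\geq0$. The dyadic cubes of a given side are taken to partition $\cX$. Constants $c,C>0$ depend only on the parameters $d,\beta,b$ of Assumption \ref{ass} and may change from one occurrence to the next.

\paragraph{Bipartite ranking} The input $X$ is uniform on $\cX$ and $p=\int\eta$. A \textit{cut} of a scoring function $s:\cX\to\mathbb R$ is a function $\varphi=\Ind(s>t)+a\Ind(s=t)$, with threshold $t\in\mathbb R$ and $a\in[0,1]$. The ROC curve of $s$, in the broken line convention, consists of the points
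$$\Big(\frac{1}{1-p}\int\varphi\,(1-\eta),\ \frac1p\int\varphi\,\eta\Big)$$
as $\varphi$ ranges over the cuts of $s$. We view it as a function $\alpha\mapsto\roc(s,\alpha)$ of the first coordinate. The curve of $\eta$ lies above all others, and the regret of $s$ is
$$d_\infty(s,\eta)=\sup_{\alpha\in(0,1)}\{\roc(\eta,\alpha)-\roc(s,\alpha)\}\;.$$

\paragraph{The active learning setting} An \textit{$R$-round policy} may be randomised. In round $r$ it uses the labels of the earlier rounds to choose a finite list of $\tau_r\geq0$ points, with repetitions allowed. It then receives an independent Bernoulli label with mean $\eta(x)$ for each entry $x$ of the list. After round $R$ it outputs a scoring function $s$. Its sampling time is $\tau=\tau_1+\dots+\tau_R$. A passive learner is a particular one-round policy.

\paragraph{Assumptions on the posterior}
\begin{assumption}\label{ass}
For known $\beta\in(0,1]$ and $b\in(0,1/4]$, the posterior takes values in $[b,1-b]$ and satisfies $|\eta(x)-\eta(y)|\leq\|x-y\|^\beta$ for all $x,y\in\cX$.
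\end{assumption}
Let $\cB$ be the set of such posteriors, and put
$$\gamma=2+d/\beta\geq3\;.$$
Learning $\eta$ to precision $z$ takes about $z^{-\gamma}$ labels per unit volume. The restriction to $[b,1-b]$ is not made in \citet{CC25}. We return to it in Section \ref{sec:disc}.

\paragraph{Policies and fixed confidence regime} A policy is PAC$(\epsilon,\delta)$ on a class of posteriors if $\P_\eta(d_\infty(s,\eta)\leq\epsilon)\geq1-\delta$ for each $\eta$ in the class. Unless stated otherwise, the class is $\cB$ and $\epsilon,\delta\in(0,1/2]$.

\paragraph{Problem complexity} For $x\in\cX$ and measurable $W\subset\cX$, define
$$\Delta_\epsilon(x)=\min\big\{z>0:\ z\,\lambda(\{y:|\eta(y)-\eta(x)|\leq z\})\geq\epsilon\big\}\;,\qquad H_\epsilon(W)=\int_W\Delta_\epsilon(x)^{-\gamma}\,dx\;,$$
and write $H_\epsilon(\eta)$ for $H_\epsilon(\cX)$. We have $\epsilon\leq\Delta_\epsilon\leq1$. For $a\in(0,1]$ we also have $a\Delta_\epsilon\leq\Delta_{a\epsilon}\leq\Delta_\epsilon$, so that
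\begin{equation}\label{eq:scale}
H_{a\epsilon}(W)\leq a^{-\gamma}H_\epsilon(W)\;.
\end{equation}

The gap $\Delta(x)$ of \citet{CC25} has $\epsilon p(1-\eta(x))$ in place of $\epsilon$ and is capped at $1-\eta(x)$. It thus lies between $b^2\Delta_\epsilon(x)$ and $\Delta_\epsilon(x)$. Their complexity is the integral of $\Delta^{-d/\beta}/\mathrm{kl}(\eta-\Delta,\eta+\Delta)$, where $\mathrm{kl}$ is the Bernoulli Kullback--Leibler divergence. The integrand has order $\Delta^{-\gamma}$ wherever $\Delta\leq b/2$, and the other points contribute at most a constant to $H_\epsilon(\eta)$. So $H_\epsilon(\eta)$ is their complexity up to constants. They state an upper bound of this order for \texttt{smooth-rank}, up to logarithms, and a matching lower bound for $d=1$. We use $H_\epsilon(\eta)$ as our benchmark, but our proofs use neither of their theorems.

The gaps of a finite bandit can be chosen freely. In ranking they cannot: a large set on which $\eta$ varies little must contain many points with small gaps. All our upper bounds rest on this fact.

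\begin{lemma}\label{lem:crowd}
Suppose that $\lambda(W)\geq m$, that $\eta(W)$ lies in an interval of length $w$, and that $mw\geq\epsilon$. Then $H_\epsilon(W)\geq c\,m\,\big(m/(\epsilon w)\big)^{\gamma/2}$.
\end{lemma}
\begin{proof}
Let $k=\lceil\sqrt{mw/\epsilon}\,\rceil\leq2\sqrt{mw/\epsilon}$. Divide the interval into $k$ equal pieces, which divides $W$ into $k$ parts. The parts of measure below $m/(2k)$ have total measure at most $m/2$. For $x$ in any other part, $\Delta_\epsilon(x)\leq\max\{w/k,\,2k\epsilon/m\}\leq4\sqrt{\epsilon w/m}$.
\end{proof}
In particular $c\,\epsilon^{-\gamma/2}\leq H_\epsilon(\eta)\leq\epsilon^{-\gamma}$ for every $\eta$.

\paragraph{The price of $R$ rounds} Our object of study is
$$\Gamma_R(\epsilon,\delta)=\inf_\pi\ \sup_{\eta\in\cB}\ \frac{\E_{\eta,\pi}[\tau]}{H_\epsilon(\eta)}\;,$$
where the infimum is over $R$-round PAC$(\epsilon,\delta)$ policies. Set $Q_0=1$, $Q_1=2$,
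\begin{equation}\label{eq:Q}
\frac1{Q_2}=\max\Big\{\frac{1}{2(\gamma+2)},\ \frac{(4-\gamma)(2\gamma+1)}{4(3\gamma+4)}\Big\}\;,\qquad Q_r=(\gamma+2)\,Q_{r-1}\quad(r\geq3)\;,
\end{equation}
and
\begin{equation}\label{eq:kappa}
\kappa_R=\frac{\gamma}{2(Q_R-1)}\;.
\end{equation}
Note that $2\leq Q_r/Q_{r-1}\leq\gamma+2$ for all $r\geq1$. The first term attains the maximum in \eqref{eq:Q} exactly when $\gamma\geq(3+\sqrt{105})/4\approx3.31$, and in particular whenever $d\geq2$. In that case $Q_R=2(\gamma+2)^{R-1}$.

\subsection{Related literature}

\paragraph{Comparison to the discrete setting} Pure exploration in few rounds has been studied for finitely many arms. \citet{AAAK17} consider selection and ranking problems, with sample sizes governed by the smallest gap. \citet{TZZ19} prove the lower bound quoted above for the problem dependent complexity, and \citet{TD25} give nearly logarithmic lower bounds for other pure exploration tasks. Our lower bound borrows two ideas from \citet{TZZ19}: nested instances with one level per round, and the use of an easier instance to limit the size of a batch. \citet{JZZ25} enlarge each batch in proportion to the complexity of the arms already eliminated, which saves rounds on favourable instances. We also charge each batch to complexity that has been detected. The difference is that Lemma \ref{lem:crowd} detects the complexity of regions that are still unresolved, and does so on every instance.

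\paragraph{Comparison to $\cX$-armed bandits} For \textit{minimax} cumulative regret, $\log\log T$ batches are necessary and sufficient with finitely many arms \citep{PRCS16,GHRZ19} and for Lipschitz bandits of known zooming dimension \citep{FHW22}. \citet{JM25} study the price of an unknown margin parameter in batched nonparametric bandits. These results compare with the worst case over a class. Our benchmark is the complexity of the individual problem, for which the results above give nearly logarithmically many rounds.

\paragraph{Novelty of our results in comparison to \citet{CC25}} The model, the gap and the complexity come from that paper and from \citet{CLC23}. Neither work limits the number of rounds. The natural way of batching \texttt{smooth-rank} halves the precision in each round and takes order $\log(1/\epsilon)$ rounds. We know of no earlier lower bound on the number of rounds for the ROC criterion, and of no sharp bound on the ratio between the passive and active complexities. Our algorithm splits the feature space recursively, in the spirit of TreeRank \citep{CV09}. It chooses how finely to split from repeated queries at a few random points. The trade between the number of these points and their precision is a form of Levin's work investment strategy, see \citet{G17}.

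\section{Main Theoretical Results}

\subsection{The \scout{} algorithm}\label{sec:alg}

The algorithm follows a fixed schedule of targets $1=e_0>e_1>\dots>e_R$, defined by
\begin{equation}\label{eq:sched}
e_R=\frac{b^2\epsilon}{2^{R+1}}\;,\qquad\sigma=e_R^{\,Q_R/(Q_R-1)}\;,\qquad e_r=\sigma^{1-1/Q_r}\;.
\end{equation}
Thus $e_1=\sqrt\sigma$ and $e_R^2\leq\sigma\leq e_R$. Let $v_1$ be the largest dyadic number not exceeding $e_1$. Let $\ell=\log(32/\sigma)$ and $\Lambda=C_0\log(1/(\sigma\delta))$, with $C_0$ a large enough constant.

\paragraph{Groups and splits} For dyadic $z$, a \textit{$z$-cell} is a dyadic cube whose side is the largest dyadic $h$ with $h^\beta\leq z/4$. A \textit{group} is a triple $(G,I,v)$, where $v$ is dyadic, $G$ is a union of $v$-cells, and $I$ is an interval of length at most $2v$ that is believed to contain $\eta(G)$. Its \textit{load} is $v\lambda(G)$. Up to a constant, the load bounds the regret caused by giving all of $G$ the same score. Round $r$ produces a partition of $\cX$ into groups, called generation $r$, whose loads should be at most $e_r$. Generation $0$ is the single group $(\cX,[b,1-b],1)$.

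To \textit{split} $(G,I,v)$ at a dyadic resolution $z\leq v$, we query the centre of each $z$-cell of $G$ exactly $\lceil\Lambda/z^2\rceil$ times. For each integer $k$, the cells with empirical mean in $[kz,(k+1)z)$ form a set $G_k$. The new groups are
$$\Big(G_k,\ I\cap\big[(k-\tfrac12)z,(k+\tfrac32)z\big),\ z\Big)\;,\qquad G_k\neq\emptyset\;.$$
This takes at most $C\Lambda\,\lambda(G)z^{-\gamma}$ labels.

\paragraph{Scouts} We would like to use the coarsest resolution that meets the next target. This resolution depends on how concentrated the values of $\eta$ are on $G$, but not on where in $G$ they are concentrated. The former is much cheaper to learn.

For $2\leq r\leq R$ and dyadic $z\in(e_r,v_1]$, the \textit{$(r,z)$-scouts} are the points of an independent Poisson process of intensity $\Lambda z/e_r$ on a region $\Omega_r(z)$. Each scout is queried $\lceil\ell/\omega_r(z)^2\rceil$ times, where $\omega_r(z)$ is its precision.
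\begin{itemize}
\item For $r=2$, we take $\Omega_2(z)=\cX$ and $\omega_2(z)=\max\{z,\ \sigma^{\gamma/4}\sqrt{z/e_2}\}$. These scouts are queried in round 1.
\item For $r\geq3$, $\Omega_r(z)$ is the union of the groups of generation 1 with measure above $e_r/z$, and $\omega_r(z)=z$. These scouts are queried in round 2.
\end{itemize}
In both cases $z\leq\omega_r(z)\leq1$.

\paragraph{Choice of resolution} Let $(G,I,v)$ belong to generation $r-1\geq1$. A dyadic $z\leq v$ is \textit{safe} for $G$ if $z\lambda(G)\leq e_r$. If $z\lambda(G)>e_r$, then $z>e_r$ and $G\subset\Omega_r(z)$. In that case, with $\omega=\omega_r(z)$, we call $z$ safe if each interval $[j\omega,(j+5)\omega]$, $j\in\mathbb Z$, contains the empirical means of at most $\Lambda/4$ of the $(r,z)$-scouts lying in $G$.

\begin{algorithm}[H]
\caption{\scout}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\epsilon,\delta,R,\beta,b$
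\STATE {\bf Round 1:} split $(\cX,[b,1-b],1)$ at resolution $v_1$. If $R\geq2$, query all $(2,z)$-scouts.
\FOR{$r=2,\dots,R$}
\FOR{each group $(G,I,v)$ of generation $r-1$}
\STATE Let $z$ be the largest dyadic number in $(0,v]$ that is safe for $G$.
\STATE If $z=v$, pass the group unchanged to generation $r$. Otherwise schedule a split at resolution $z$.
\ENDFOR
\STATE {\bf Round $r$:} carry out the scheduled splits. If $r=2$, also query all remaining scouts.
\ENDFOR
\STATE {\bf Output:} the function $s$ equal, on each group $(G,I,v)$ of generation $R$, to the midpoint of $I$ (or to $1/2$ if $I$ is empty).
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees for \scout}

\begin{theorem}\label{thm:ub}
For every $R\geq1$, \scout{} is an $R$-round PAC$(\epsilon,\delta)$ policy. For every $\eta\in\cB$ it satisfies
$$\E_\eta[\tau]\leq C^R\,\log^2(1/\epsilon)\,\log\big(1/(\epsilon\delta)\big)\;\epsilon^{-\kappa_R}\,H_\epsilon(\eta)\;.$$
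\end{theorem}

We never need more than order $\log\log(1/\epsilon)$ rounds, and in that range $C^R$ is at most a power of $\log(1/\epsilon)$.

\subsection{Sketch proof of Theorem \ref{thm:ub}}

The complete proof is in Appendices \ref{app:pac} and \ref{app:time}.

\paragraph{Proving \scout{} is PAC$(\epsilon,\delta)$} With high probability, every group of generation $r$ has load at most $e_r$ and an interval that contains its values. A cut of the output can then err only on groups whose interval contains its threshold. There are at most $2^R$ such groups, and each contributes at most $2e_R/b^2$ to the regret.

\paragraph{Upper bounding the expected sampling time} Give each set $W$ the budget
\begin{equation}\label{eq:F}
F(W)=(e_R/\sigma)^{\gamma/2}\,H_{e_R}(W)\;.
\end{equation}
The budget is additive, and $F(\cX)\leq C^R\epsilon^{-\kappa_R}H_\epsilon(\eta)$. We show that each group can pay for its own split. Suppose that a group $G$ of measure $m$ is split in round $r$ at resolution $z$, at a cost of about $mz^{-\gamma}$. Since $2z$ was not safe, $G$ has a subset of measure about $u=e_r/z$ on which $\eta$ varies by about $z$. Lemma \ref{lem:crowd}, applied to $G$ and to this subset, gives
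$$F(G)\gtrsim m^{1+\gamma}(\sigma e_{r-1})^{-\gamma/2}\qquad\text{and}\qquad F(G)\gtrsim u^{1+\gamma}(\sigma e_r)^{-\gamma/2}\;.$$
A weighted geometric mean of these bounds exceeds $mz^{-\gamma}$ as soon as $e_r/\sigma\geq(e_{r-1}/\sigma)^{1/(\gamma+2)}$. So a round guided by scouts takes a $(\gamma+2)$-th root of $e_{r-1}/\sigma$. The first round has no scouts to guide it and takes only a square root. The second term in \eqref{eq:Q} arises when the first round cannot afford scouts of full precision.

\subsection{Lower bound}

\begin{theorem}\label{thm:lb}
For every $R\geq1$, $\epsilon\leq c$ and $\delta\leq1/4$, we have $\Gamma_R(\epsilon,\delta)\geq C^{-R}\,\epsilon^{-\kappa_R}$.
\end{theorem}

The proof is in Appendix \ref{app:lb}. It uses random nested sets $S_0\supset\dots\supset S_R$ on which $\eta$ is increasingly flat. A learner who has located only $S_{r-1}$ must spread round $r$ over that set, and this is too coarse to reveal $S_{r+1}$. The last round is therefore too coarse to rank the points of $S_R$.

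\begin{corollary}\label{cor:loglog}
Fix $\delta\leq1/4$ and any large enough $A$. As $\epsilon\to0$, the least $R$ for which $\Gamma_R(\epsilon,\delta)\leq\log^A(1/\epsilon)$ is
$$(1+o(1))\,\frac{\log\log(1/\epsilon)}{\log(4+d/\beta)}\;.$$
\end{corollary}
\begin{proof}
Let $R_*=\log\log(1/\epsilon)/\log(\gamma+2)$. For $R=\lceil R_*\rceil+2$ we have $Q_R-1\geq\log(1/\epsilon)$. Hence $\epsilon^{-\kappa_R}\leq C$ and the factor in Theorem \ref{thm:ub} is polylogarithmic. If $R\leq(1-\iota)R_*$ for a fixed $\iota>0$, then $\kappa_R\geq(\gamma+2)^{-R}$ gives $\epsilon^{-\kappa_R}\geq\exp(\log^\iota(1/\epsilon))$. The bound of Theorem \ref{thm:lb} then eventually exceeds every power of $\log(1/\epsilon)$.
\end{proof}

\subsection{Known complexity and the passive setting}

A one-round policy that is PAC on all of $\cB$ must prepare for the hardest problem, which explains why $\kappa_1=\gamma/2$. A fair comparison with passive learning lets the sample size depend on the problem. Put $\cB(\bar H)=\{\eta\in\cB:H_\epsilon(\eta)\leq\bar H\}$ and
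$$\kappa_R^\circ=\frac{\gamma}{2((\gamma+2)^R-1)}\;,\qquad\text{so that}\qquad\kappa_1^\circ=\frac{\gamma}{2\gamma+2}=\frac{2\beta+d}{6\beta+2d}\;.$$

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(i)] For every $\eta\in\cB$, a histogram rule built from $n$ independent copies of $(X,Y)$ has regret at most $\epsilon$ with probability at least $1-\delta$, provided that $n/\log(n/\delta)\geq C\epsilon^{-\kappa_1^\circ}H_\epsilon(\eta)$.
\item[(ii)] If $d\geq2\beta$, then for all $R$ and $\bar H$ some $R$-round policy is PAC$(\epsilon,\delta)$ on $\cB(\bar H)$, with expected sampling time at most $C^R\log^2(1/\epsilon)\log(1/(\epsilon\delta))\,\epsilon^{-\kappa_R^\circ}\bar H$ on that class.
\item[(iii)] For all $d,\beta,R$ and $\epsilon\leq c$, there is an $\bar H$ such that every $R$-round policy that is PAC$(\epsilon,1/4)$ on $\cB(\bar H)$ has $\E_\eta[\tau]\geq C^{-R}\epsilon^{-\kappa_R^\circ}\bar H$ for some $\eta\in\cB(\bar H)$.
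\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:known}. By (i), and (iii) with $R=1$, the largest saving of the active complexity over passive learning is $\epsilon^{-\kappa_1^\circ}$, up to a logarithm. Part (iii) also shows that order $\log\log(1/\epsilon)$ rounds remain necessary when the complexity is known.

\section{Discussion and Perspectives}\label{sec:disc}

\paragraph{Posteriors close to $0$ or $1$} Some restriction on the range of $\eta$ is needed once the number of rounds is fixed. If $\eta$ may be multiplied by an arbitrarily small constant, a given $R$-round policy sees only zeros with probability close to one. We have treated $b$ as a constant, and the joint dependence of the number of rounds on $b$ and $\epsilon$ is open.

\paragraph{Finer questions} Our bounds identify the worst case ratio to $H_\epsilon(\eta)$. They do not identify the best $R$-round sampling time for each individual distribution of $\eta(X)$. We have not optimised the logarithmic terms or the factor $C^R$, and our results are theoretical only. It would also be interesting to find the exponents for the AUC, where errors at different thresholds add up.

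\appendix

\section{Proof that \scout{} is PAC$(\epsilon,\delta)$}\label{app:pac}

We first bound the regret from both sides. The identity behind the next lemma is standard, see \citet{CV09}.

\begin{lemma}\label{lem:roc}
Let $\eta\in\cB$ and let $s$ be a scoring function.
\begin{enumerate}
\item[(a)] If $s$ takes values in $[b,1-b]$, then
$$d_\infty(s,\eta)\leq b^{-2}\sup_t\int|\eta-t|\,\Ind\big(\min(s,\eta)\leq t\leq\max(s,\eta)\big)\;.$$
\item[(b)] Let $\varphi$ be a cut of $s$, let $S\subset\cX$, and let $\psi:S\to[0,1]$ satisfy $\int_S\psi=\int_S\varphi\in(0,\lambda(S))$. Then $d_\infty(s,\eta)\geq\int_S(\psi-\varphi)(\eta-\frac12)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ and $\varphi^*$ be cuts of $s$ and $\eta$ with the same first coordinate $\alpha\in(0,1)$. Then $\int(\varphi^*-\varphi)(1-\eta)=0$. As $\eta-t=(1-t)\eta-t(1-\eta)$, for every $t$,
$$p(1-t)\big(\roc(\eta,\alpha)-\roc(s,\alpha)\big)=\int(\varphi^*-\varphi)(\eta-t)\;.$$
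For (a), let $t\in[b,1-b]$ be the threshold of $\varphi$. Then $p(1-t)\geq b^2$. The integrand is at most $|\eta-t|$, and it is nonpositive where $s$ and $\eta$ are strictly on the same side of $t$.

For (b), let $t$ be the threshold of $\varphi^*$. The integrand is nonnegative everywhere, and on $S$ it is at least $(\psi-\varphi)(\eta-t)$. Since $\int_S(\psi-\varphi)=0$, we may replace $t$ by $1/2$ in the integral of the latter. Finally $0<p(1-t)\leq1$.
\end{proof}

Let $\cE$ be the event on which the following statements hold.
\begin{enumerate}
\item[(E1)] In every split at a resolution $z$, the empirical mean at each cell centre is within $z/4$ of the value of $\eta$ there.
\item[(E2)] Let $2\leq r\leq R$, let $(G,I,v)$ be in generation $r-1$, and let $z\leq v$ be dyadic with $z\lambda(G)>e_r$. Put $u=e_r/z$. If $z$ is safe, then $\lambda(G\cap\eta^{-1}(J))\leq u$ for all intervals $J$ of length at most $2z$. If $z$ is not safe, then $\lambda(G\cap\eta^{-1}(J))>u/16$ for some interval $J$ of length $7\omega_r(z)$.
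\end{enumerate}

\begin{lemma}\label{lem:good}
All resolutions used by \scout{} exceed $\sigma/2$, and $\P_\eta(\cE^c)\leq\delta\sigma^\gamma$.
\end{lemma}
\begin{proof}
We have $v_1>e_1/2$, and in round $r\geq2$ every $z\leq e_r$ is safe. This gives the first claim. Each round therefore involves at most $C\sigma^{-d/\beta}$ cells and groups. By Hoeffding's inequality, applied conditionally on the earlier rounds, (E1) fails at a given cell with probability at most $2e^{-\Lambda/8}$.

For (E2), we may draw all scouts in advance, as independent Poisson processes on $\cX$ marked by their empirical means. The algorithm uses, and pays for, only those in $\Omega_r(z)$. Generation $r-1$ depends only on labels at cell centres and on scouts of index at most $r-1$. It is thus independent of the $(r,z)$-scouts, and we condition on it.

Fix $G$ and $z$, and write $\omega=\omega_r(z)$. The empirical mean $\hat\eta(x)$ of a scout at $x$ satisfies
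$$\P(|\hat\eta(x)-\eta(x)|>\omega)\leq2e^{-2\ell}\leq\sigma/16\leq u/16\;.$$
The number $N_j$ of scouts in $G$ with mean in $[j\omega,(j+5)\omega]$ is Poisson, with expectation
$$\mu_j=\frac\Lambda u\int_G\P\big(\hat\eta(x)\in[j\omega,(j+5)\omega]\big)\,dx\;.$$
By the Chernoff bounds, each of the implications
\begin{equation}\label{eq:imp}
\mu_j\geq\Lambda/2\ \Rightarrow\ N_j>\Lambda/4\;,\qquad\mu_j\leq\Lambda/8\ \Rightarrow\ N_j\leq\Lambda/4
\end{equation}
fails with probability at most $e^{-\Lambda/24}$. Suppose that they hold for all $j$.

If $|J|\leq2z$, the $\omega$-neighbourhood of $J$ lies in some $[j\omega,(j+5)\omega]$. If also $\lambda(G\cap\eta^{-1}(J))>u$, then $\mu_j\geq\Lambda/2$ and $z$ is not safe. Conversely, suppose that $\lambda(G\cap\eta^{-1}(J))\leq u/16$ for all $J$ of length $7\omega$. Then $\mu_j\leq(\Lambda/u)(u/16+u/16)=\Lambda/8$ for all $j$, and $z$ is safe. So \eqref{eq:imp} implies (E2).

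For each group, at most $C/\sigma$ pairs $(z,j)$ have $\mu_j>0$. A union bound gives $\P_\eta(\cE^c)\leq CR\sigma^{-\gamma}e^{-\Lambda/24}$. As $R\leq1/\sigma$, this is at most $\delta\sigma^\gamma$ when $C_0$ is large enough.
\end{proof}

\begin{proposition}\label{prop:inv}
On $\cE$, every group $(G,I,v)$ of generation $r$ satisfies $\eta(G)\subset I$ and $v\lambda(G)\leq e_r$. Every real $t$ belongs to the intervals of at most $2^r$ groups of generation $r$.
\end{proposition}
\begin{proof}
We argue by induction, the case $r=0$ being clear. By (E1) and Assumption \ref{ass}, the values of $\eta$ on a $z$-cell are within $z/2$ of its empirical mean. So splitting preserves the inclusion $\eta(G)\subset I$.

In generation 1 the load is at most $v_1\leq e_1$. For $r\geq2$, let $(G',I',z)$ come from the group $G$, by a split or unchanged. Then $z$ is safe for $G$, $G'\subset G\cap\eta^{-1}(I')$ and $|I'|\leq2z$. Either $z\lambda(G)\leq e_r$, or (E2) applies. In both cases $z\lambda(G')\leq e_r$.

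Finally, the intervals created by a split lie in the parent interval and cover each point at most twice.
\end{proof}

On $\cE$, if $x$ belongs to a final group $(G,I,v)$, then both $s(x)$ and $\eta(x)$ lie in $I\subset[b,1-b]$. Any $t$ between them lies in $I$ and satisfies $|\eta(x)-t|\leq2v$. Lemma \ref{lem:roc}(a) and Proposition \ref{prop:inv} give
$$d_\infty(s,\eta)\leq b^{-2}\cdot2^R\cdot2e_R=\epsilon\;.$$
By Lemma \ref{lem:good}, \scout{} is PAC$(\epsilon,\delta)$.

\section{Proof of expected sampling time for \scout}\label{app:time}

Recall the budget $F$ from \eqref{eq:F}. Since $(e_R/\sigma)^{\gamma/2}=e_R^{-\kappa_R}$ and $\kappa_R\leq\gamma/2$, Equation \eqref{eq:scale} gives
\begin{equation}\label{eq:Ftot}
F(\cX)\leq C^R\epsilon^{-\kappa_R}H_\epsilon(\eta)\;.
\end{equation}
We use Lemma \ref{lem:crowd} at accuracy $e_R$, in the following form. If $\lambda(W)\geq m$, $e\geq e_R$, and $\eta(W)$ lies in an interval of length at most $e/m$, then
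\begin{equation}\label{eq:pay}
F(W)\geq c\,m^{1+\gamma}(\sigma e)^{-\gamma/2}\;.
\end{equation}
Taking $m=e=1$ gives $F(\cX)\geq c\,\sigma^{-\gamma/2}$.

\begin{proposition}\label{prop:split}
On $\cE$, if a group $G$ is split at resolution $z$, then $\lambda(G)z^{-\gamma}\leq C\,F(G)$.
\end{proposition}
\begin{proof}
In round 1, $v_1^{-\gamma}\leq C\sigma^{-\gamma/2}\leq CF(\cX)$. Now consider a round $r\geq2$, and put
$$m=\lambda(G)\;,\qquad u=e_r/(2z)\;,\qquad\omega=\omega_r(2z)\;.$$
We must show that $F(G)\geq c\,m\,u^\gamma e_r^{-\gamma}$. By Proposition \ref{prop:inv}, $\eta(G)$ lies in an interval of length at most $2e_{r-1}/m$, so \eqref{eq:pay} gives
\begin{equation}\label{eq:A}
F(G)\geq c\,m^{1+\gamma}(\sigma e_{r-1})^{-\gamma/2}\;.
\end{equation}
The resolution $2z$ is not safe. Hence $u<m$, and by (E2) a subset of $G$ of measure above $u/16$ has its values in an interval of length $7\omega$. As $u\omega\geq e_r$, we may apply \eqref{eq:pay} to this subset with $e=u\omega$, which gives
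\begin{equation}\label{eq:B}
F(G)\geq c\,u^{1+\gamma}(\sigma u\omega)^{-\gamma/2}\;.
\end{equation}

\textit{Case 1: $\omega=2z$.} Here $u\omega=e_r$. Raise \eqref{eq:A} to the power $1/(1+\gamma)$, raise \eqref{eq:B} to the power $\gamma/(1+\gamma)$, and multiply:
\begin{equation}\label{eq:mean}
F(G)\geq c\,m\,u^\gamma\big(\sigma^{1+\gamma}e_{r-1}e_r^\gamma\big)^{-\gamma/(2+2\gamma)}\;.
\end{equation}
Since $Q_r\leq(\gamma+2)Q_{r-1}$, we have $e_{r-1}/\sigma\leq(e_r/\sigma)^{\gamma+2}$. The bracket in \eqref{eq:mean} is thus at most $e_r^{2+2\gamma}$, as required.

\textit{Case 2: $\omega>2z$.} Here $r=2$ and $\omega=\sigma^{\gamma/4}u^{-1/2}$. From $\sigma^{\gamma/4}\geq u\omega>e_2\geq\sigma$ we get $\gamma<4$. Equations \eqref{eq:A} and \eqref{eq:B} read
$$F(G)\geq c\,m^{1+\gamma}\sigma^{-3\gamma/4}\;,\qquad F(G)\geq c\,u^{1+3\gamma/4}\sigma^{-\gamma(4+\gamma)/8}\;.$$
Take their geometric mean with weights $1-a$ and $a$, where $a=4\gamma/(3\gamma+4)\in(0,1)$. The power of $u$ is $\gamma$. The power of $m$ is $1-\gamma^2/(3\gamma+4)$, which is at most $1$. The power of $\sigma$ is $-\gamma\chi$, where
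$$\chi=\frac{3(1-a)}4+\frac{a(4+\gamma)}8=1-\frac{(4-\gamma)(2\gamma+1)}{4(3\gamma+4)}\geq1-\frac1{Q_2}\;.$$
As $m\leq1$ and $\sigma\leq1$, we obtain $F(G)\geq c\,m\,u^\gamma e_2^{-\gamma}$.
\end{proof}

\begin{proposition}\label{prop:scouts}
The expected number of labels spent on scouts is at most $C\Lambda\ell(\ell+R)\,F(\cX)$.
\end{proposition}
\begin{proof}
The expected cost of the $(2,z)$-scouts is at most
$$\frac{\Lambda z}{e_2}\cdot\frac{2\ell}{\omega_2(z)^2}\leq2\Lambda\ell\,\sigma^{-\gamma/2}\leq C\Lambda\ell\,F(\cX)\;,$$
and there are at most $C\ell$ values of $z$.

Now fix $r\geq3$ and condition on round 1. A group $G$ of generation 1, of measure $m$, receives scouts only if $m>e_r/v_1\geq\sqrt\sigma$. Their expected cost is at most
$$\sum_{\text{dyadic }z>e_r/m}m\cdot\frac{\Lambda z}{e_r}\cdot\frac{2\ell}{z^2}\leq\frac{4\Lambda\ell\,m^2}{e_r^2}\leq4\Lambda\ell\,m^2\sigma^{-2}\;.$$
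If (E1) holds in round 1, then $\eta(G)$ lies in an interval of length $2\sqrt\sigma$. Apply \eqref{eq:pay} with $e=2m\sqrt\sigma\geq e_r$, and then use $m\geq\sqrt\sigma$ and $\gamma\geq3$:
$$F(G)\geq c\,m^{1+\gamma/2}\sigma^{-3\gamma/4}\geq c\,m^2\sigma^{-(\gamma+1)/2}\geq c\,m^2\sigma^{-2}\;.$$
Summing over $G$ bounds the conditional expected cost by $C\Lambda\ell F(\cX)$. If (E1) fails in round 1, which has probability at most $\sigma^\gamma$, this cost is still at most $4\Lambda\ell\sigma^{-2}$. As $F(\cX)\geq c$, summing over $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
The groups of a generation are disjoint. By Proposition \ref{prop:split}, the splits therefore cost at most $CR\Lambda F(\cX)$ on $\cE$. They always cost at most $CR\Lambda\sigma^{-\gamma}$, and $\P_\eta(\cE^c)\leq\sigma^\gamma$. With Proposition \ref{prop:scouts} we get $\E_\eta[\tau]\leq C\Lambda\ell(\ell+R)F(\cX)$. We conclude by \eqref{eq:Ftot}, since $\ell\leq CR\log(1/\epsilon)$ and $\Lambda\leq CR\log(1/(\epsilon\delta))$.
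\end{proof}

\section{Proof of lower bound}\label{app:lb}

We begin with a change of measure inequality and a converse to Lemma \ref{lem:crowd}. We regard the internal randomness of a policy as drawn before round 1. The list submitted in round $r+1$ is then determined at the end of round $r$.

\begin{lemma}\label{lem:change}
Let $\eta,\eta'$ take values in $[1/4,3/4]$, agree outside a set $D$, and differ by at most $w/2$. Let $n$ be the number of queries in $D$ during the first $r$ rounds. For every $\xi>0$ and every event $A$ determined at the end of round $r$,
$$\P_\eta(A)\leq\P_{\eta'}(A)+\P_\eta(n>\xi^2/w^2)+\xi\;.$$
\end{lemma}
\begin{proof}
Halt the policy after round $r$, or earlier if its next list would bring the number of queries in $D$ above $\xi^2/w^2$. Each label in $D$ has divergence at most $(w/2)^2/(3/16)=4w^2/3$, and the others have divergence zero. By the chain rule, the laws of the halted run under $\eta$ and $\eta'$ have divergence at most $4\xi^2/3$. By Pinsker's inequality, their total variation distance is at most $\xi$. The event $A\cap\{n\leq\xi^2/w^2\}$ is determined by the halted run, and the claim follows.
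\end{proof}

\begin{lemma}\label{lem:Hub}
Suppose that the law $\nu$ of $\eta(X)$ is a sum of $k$ measures $\nu_i$. Suppose that $\nu_i$ is supported in an interval of length $w_i$ and has density at most $Km_i/w_i$, where $K\geq1$ and $m_iw_i\geq\epsilon$. Then
$$H_\epsilon(\eta)\leq C\,(kK)^{1+\gamma/2}\sum_im_i\big(m_i/(\epsilon w_i)\big)^{\gamma/2}\;.$$
\end{lemma}
\begin{proof}
For dyadic $z$, let $W_z=\{x:z<\Delta_\epsilon(x)\leq2z\}$, and partition $\mathbb R$ into intervals of length $z$. Suppose that one of them, $J$, meets $\eta(W_z)$. Let $J^+$ be the closed concentric interval of length $5z$. By definition of the gap, $\nu(J)<\epsilon/z$ and $\nu(J^+)\geq\epsilon/(2z)$.

The first inequality shows that $W_z\cap\eta^{-1}(J)$ contributes at most $\epsilon z^{-1-\gamma}$ to $H_\epsilon(\eta)$. The second gives an $i$ with $\nu_i(J^+)\geq\epsilon/(2kz)$. The density bound then forces
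$$z\geq z_i:=\sqrt{\epsilon w_i/(10kKm_i)}\;.$$
For given $i$ and $z$, at most $w_i/z+6$ intervals $J$ have $\nu_i(J^+)>0$. As $z_i\leq w_i$,
$$H_\epsilon(\eta)\leq\sum_i\ \sum_{\text{dyadic }z\geq z_i}(w_i/z+6)\,\epsilon z^{-1-\gamma}\leq C\sum_i\epsilon\,w_i\,z_i^{-2-\gamma}\;,$$
which is the stated bound.
\end{proof}

\paragraph{Step 1: choosing the scales}
Steps 1 to 3 use only that $Q_0=1$ and $2\leq Q_{r+1}/Q_r\leq\gamma+2$. Let $K_0\geq1$ be a constant, fixed in Step 3, and assume that $K_0\epsilon<1$. In this appendix we put $e_R=K_0\epsilon$, and we define $\sigma$ and $e_r$ from $e_R$ as in \eqref{eq:sched}. Set
$$w_0=1\;,\qquad w_{r+1}=w_r\sqrt{\sigma/e_r}\;,\qquad m_r=e_r/w_r\;,\qquad M_r=m_r\Big(\frac{m_r}{\sigma w_r}\Big)^{\gamma/2}=m_rw_{r+1}^{-\gamma}\;.$$
A direct computation gives
$$\frac{w_{r+1}}{w_r}=\sigma^{\frac1{2Q_r}}\;,\qquad\frac{m_{r+1}}{m_r}=\sigma^{\frac1{2Q_r}-\frac1{Q_{r+1}}}\;,\qquad\frac{M_{r+1}}{M_r}=\sigma^{\frac1{2Q_r}-\frac{\gamma+2}{2Q_{r+1}}}\;.$$
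Hence
\begin{equation}\label{eq:ladder}
1\leq\frac{m_r}{m_{r+1}}\leq\frac{w_r}{w_{r+1}}\;,\qquad\sigma^{-\gamma/2}=M_0\leq M_1\leq\dots\leq M_R\;,
\end{equation}
and $M_{r+1}=M_r$ whenever $Q_{r+1}=(\gamma+2)Q_r$.

Let $h_r$ be the smallest dyadic number with $h_r^\beta\geq w_r$. Then $h_0=1$ and $h_r<2w_r^{1/\beta}$. For $r<R$, let $k_r$ be the largest power of two not exceeding $\min\{m_r/m_{r+1},\,h_r/h_{r+1}\}$. The ratio $h_r/h_{r+1}$ is itself a power of two, and by \eqref{eq:ladder} it is at least $m_r/(2m_{r+1})$. Therefore
\begin{equation}\label{eq:k}
m_r/(2m_{r+1})\leq k_r\leq m_r/m_{r+1}\;.
\end{equation}
Finally put $k_R=2$.

\paragraph{Step 2: constructing the set of problems}
Let $B$ be a box with sides at most $h\leq1$, and let $w\leq h^\beta$. The \textit{$(w,h)$-tent} on $B$ is the function $x\mapsto\frac{w}{2h}\,\mathrm{dist}(x,\partial B)$. It has the following properties.
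\begin{enumerate}
\item[(T1)] It takes values in $[0,w/4]$.
\item[(T2)] The set where it takes values in an interval $J$ has measure at most $4d\,h^d|J|/w$. Indeed, this set is covered by $2d$ layers of thickness $2h|J|/w$, one for each face of $B$.
\item[(T3)] If $\cX$ is partitioned into boxes, and on each of them $\eta-\frac12$ is plus or minus a tent, then $\eta\in\cB$. Indeed, $wt/h\leq t^\beta$ for $0\leq t\leq h$, which settles the case of two points in one box. For $x,y$ in different boxes, each is within $\|x-y\|$ of the boundary of its box. So $\eta(x)$ and $\eta(y)$ are both within $\frac12\|x-y\|^\beta$ of $\frac12$.
\end{enumerate}

For $0\leq r\leq R$, a \textit{cube of level $r$} is a dyadic cube of side $h_r$, carrying the index $r$. Divide every cube $D$ of level $r$ into $k_r$ equal slabs along the first coordinate. Select one slab $L_D$ uniformly at random, independently for all cubes and levels. Put $S_0=\cX$. For $r<R$, let $S_{r+1}$ be the union of the slabs $L_D$ over the cubes $D\subset S_r$ of level $r$. As $k_r$ divides $h_r/h_{r+1}$, the set $S_{r+1}$ is a union of cubes of level $r+1$. By \eqref{eq:k},
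$$m_r\leq\lambda(S_r)\leq2^rm_r\;.$$

We define a random posterior $\eta=\frac12+f$. For $r<R$ and each cube $D\subset S_r$ of level $r$, the set $D\setminus L_D$ consists of at most two boxes. On each of them, $f$ is the $(w_r,h_r)$-tent. For each cube $D\subset S_R$ of level $R$, $f$ is the $(w_R,h_R)$-tent on the half $L_D$, and minus the $(w_R,h_R)$-tent on the other half.

By (T3), $\eta\in\cB$. By (T1), $|f|\leq w_r/4$ on $S_r$. By (T2), the boxes of level $r$ contribute to the law of $\eta(X)$ a measure with density at most $8d\,2^Rm_r/w_r$. Since $m_rw_r=e_r\geq\epsilon$, Lemma \ref{lem:Hub} gives, for every realisation,
\begin{equation}\label{eq:Hfam}
H_\epsilon(\eta)\leq C^R(\sigma/\epsilon)^{\gamma/2}M_R\;.
\end{equation}

\paragraph{Step 3: showing that some round must be large}
Let $T_r=\tau_1+\dots+\tau_r$ and $\xi=1/(4R(2^d+3))$. Below, $\P$ includes the draw of $\eta$.

\begin{proposition}\label{prop:hide}
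Let $K_0$ be large enough. If an $R$-round policy is PAC$(\epsilon,1/4)$ on the realisations of $\eta$, then $\P(T_r>\xi^3M_{r-1})>\xi$ for some $r\in\{1,\dots,R\}$.
\end{proposition}
\begin{proof}
Suppose that $\P(T_r>\xi^3M_{r-1})\leq\xi$ for all $r$. We follow a random chain of cubes, which is not shown to the policy. Let $D_0=\cX$, and let $D_{r+1}$ be uniform among the cubes of level $r+1$ in $L_{D_r}$. Given all the selections, $D_r$ is uniform among the cubes of level $r$ in $S_r$. Let $A_r$ be the event that more than $\xi^2/w_r^2$ queries fall in $D_r$ during the first $r$ rounds. Then $\P(A_0)=0$. We claim that for $r<R$,
\begin{equation}\label{eq:ind}
\P(A_{r+1})\leq\P(A_r)+(2^d+2)\xi\;.
\end{equation}

Keep the chain fixed, and redraw independently the selections of all cubes of level at least $r$ contained in $D_r$. Let $\eta'$ be the resulting posterior. It has three properties.
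\begin{itemize}
\item It equals $\eta$ outside $D_r$, and $|\eta-\eta'|\leq w_r/2$.
\item It has the same law as $\eta$. Indeed, given $D_r$ and the selections of level below $r$, the selections of level at least $r$ that define $\eta'$ are independent and uniform.
\item Given $\eta'$, each fixed point lies in $D_{r+1}$ with probability at most $h_{r+1}^d/m_r$. Indeed, given the selections that define $\eta'$, the cube $D_r$ is still uniform in $S_r$, by the previous item. The discarded slab $L_{D_r}$ is uniform in $D_r$. So $D_{r+1}$ is uniform among the cubes of level $r+1$ in $S_r$.
\end{itemize}
Let $\P'$ refer to the policy run on $\eta'$. By the last two properties and Markov's inequality,
$$\P'(A_{r+1})\leq\P'(T_{r+1}>\xi^3M_r)+\frac{w_{r+1}^2}{\xi^2}\cdot\xi^3M_r\cdot\frac{h_{r+1}^d}{m_r}\leq\xi+2^d\xi\;.$$
Here we used $h_{r+1}^d\leq2^dw_{r+1}^{d/\beta}$ and $M_r=m_rw_{r+1}^{-\gamma}$. Given the chain, $A_{r+1}$ is determined at the end of round $r$. Apply Lemma \ref{lem:change} conditionally on $\eta$, $\eta'$ and the chain, and average. This gives $\P(A_{r+1})\leq\P'(A_{r+1})+\P(A_r)+\xi$, and \eqref{eq:ind} follows. Summing over $r$,
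\begin{equation}\label{eq:AR}
\P(A_R)+\xi\leq1/4\;.
\end{equation}

We finish in the manner of Assouad's lemma \citep{T09}. Let $\varphi$ be a cut of the output $s$ with $\int_{S_R}\varphi=\lambda(S_R)/2$, obtained by thresholding at the smallest median of $s$ on $S_R$. It depends only on $s$ and $S_R$. For a cube $D\subset S_R$ of level $R$, the integral $a=\int_D\max(f,0)$ equals $c_dw_Rh_R^d$, where $c_d>0$ depends only on $d$. Put
$$V_D=\frac1a\int_Df\varphi\in[-1,1]\;,$$
and let $\bar V$ be the average of $V_D$ over these cubes. Then $\E[\bar V]=\E[V_{D_R}]$.

Let $\eta''$ be obtained from $\eta$ by selecting the other half of $D_R$. This changes the sign of $f$ on $D_R$, leaves $S_R$ unchanged, and preserves the joint law of the selections and the chain. So $2\E[V_{D_R}]$ is the average of $\E_\eta[g(s)]-\E_{\eta''}[g(s)]$, where $g(s)=a^{-1}\int_{D_R}(\eta-\frac12)\varphi$ takes values in $[-1,1]$. Lemma \ref{lem:change} bounds this difference by $2(\P_\eta(A_R)+\xi)$. With \eqref{eq:AR} we get $\E[\bar V]\leq1/4$.

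On the other hand, Lemma \ref{lem:roc}(b) with $S=S_R$ and $\psi=\Ind(f>0)$ gives
$$d_\infty(s,\eta)\geq c_d\,w_R\,\lambda(S_R)\,(1-\bar V)\geq c_dK_0\epsilon\,(1-\bar V)\;.$$
Take $K_0\geq8/c_d$. The PAC property then gives $\bar V\geq7/8$ with probability at least $3/4$. So $\E[\bar V]\geq\frac34\cdot\frac78-\frac14>\frac14$, a contradiction.
\end{proof}

\paragraph{Step 4: showing that an efficient policy has no large round}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Take $Q_r$ as in \eqref{eq:Q}. Suppose that an $R$-round PAC$(\epsilon,\delta)$ policy satisfies $\E_\eta[\tau]\leq\Gamma H_\epsilon(\eta)$ on $\cB$. Note that $(\sigma/\epsilon)^{\gamma/2}\leq C\epsilon^{\kappa_R}$. Put $\zeta=C_1^R\,\Gamma\epsilon^{\kappa_R}$, with $C_1$ a large enough constant. We assume that $\zeta\leq\xi^4/34$, and prove that
\begin{equation}\label{eq:small}
\P(T_r>\xi^3M_{r-1})\leq\xi\qquad\text{for }r=1,\dots,R\;.
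\end{equation}
This contradicts Proposition \ref{prop:hide}. Hence $\zeta>\xi^4/34$, which is the theorem.

\textit{The case $r=1$.} The law of $\tau_1$ does not depend on the posterior. By Lemma \ref{lem:Hub}, the posterior $x\mapsto\frac12+\frac{x_1}4$ has complexity at most $C\epsilon^{-\gamma/2}=C(\sigma/\epsilon)^{\gamma/2}M_0$. Thus
\begin{equation}\label{eq:tau1}
\E[\tau_1]\leq\zeta M_0\;,
\end{equation}
and Markov's inequality gives \eqref{eq:small}.

\textit{The case $r\geq3$, and the case $r=2$ with $Q_2=2(\gamma+2)$.} Here $M_{r-1}=M_R$. By \eqref{eq:Hfam}, $\E[\tau]\leq\zeta M_R$, and Markov's inequality again applies.

\textit{The case $r=2$ with $Q_2<2(\gamma+2)$.} We compare $\eta$ with an easier problem that the first round cannot distinguish from it. From \eqref{eq:Q} and Step 1,
$$m_1=1\;,\qquad w_1=\sigma^{1/2}\;,\qquad M_1=\sigma^{-3\gamma/4}\;,\qquad m_2=\sigma^{\frac14-\frac1{Q_2}}=\sigma^{\frac{\gamma(\gamma-2)}{2(3\gamma+4)}}\;.$$
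Let $\tilde w=(M_0m_2)^{-1/2}$. Then
\begin{equation}\label{eq:decoy}
m_2\Big(\frac{m_2}{\sigma\tilde w}\Big)^{\gamma/2}=m_2^{1+3\gamma/4}\,\sigma^{-\gamma(4+\gamma)/8}=\sigma^{-3\gamma/4}=M_1\;.
\end{equation}
Compare \eqref{eq:decoy} with the definitions of $M_2$ and $M_1$. As $M_1\leq M_2$, we get $\tilde w\geq w_2$. As $m_2\leq m_1=1$, we get $m_2/\tilde w\geq1/w_1$, that is, $\tilde w\leq m_2w_1$.

The set $S_2$ is a union of dyadic cubes of side $\tilde h=h_1/k_1\geq m_2h_1$, and $\tilde h^\beta\geq m_2w_1\geq\tilde w$. Let $\tilde\eta$ equal $\frac12$ plus the $(\tilde w,\tilde h)$-tent on each of these cubes, and let $\tilde\eta=\eta$ outside $S_2$. Then $\tilde\eta\in\cB$ by (T3), and $|\tilde\eta-\eta|\leq\tilde w/2$ by (T1). Since $m_2\tilde w\geq e_2\geq\epsilon$, property (T2), Lemma \ref{lem:Hub} and \eqref{eq:decoy} give $H_\epsilon(\tilde\eta)\leq C^R(\sigma/\epsilon)^{\gamma/2}M_1$. Hence $\E_{\tilde\eta}[\tau]\leq\zeta M_1$.

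The first list is independent of $S_2$, and each point belongs to $S_2$ with probability $1/(k_0k_1)\leq4m_2$. By \eqref{eq:tau1}, the expected number of first round queries in $S_2$ is at most $4m_2\zeta M_0=4\zeta/\tilde w^2$. The value of $T_2$ is determined at the end of round 1. Apply Lemma \ref{lem:change} to $\eta$ and $\tilde\eta$, with $D=S_2$ and $\xi/2$ in place of $\xi$, and average. Together with Markov's inequality this gives
$$\P(T_2>\xi^3M_1)\leq\frac{\zeta}{\xi^3}+\frac{16\zeta}{\xi^2}+\frac\xi2\leq\xi\;.$$
This proves \eqref{eq:small} in every case.
\end{proof}

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

\paragraph{Part (i)} Let $z$ be the smallest dyadic number with $nz^\gamma\geq C_2\log(n/\delta)$, for a large enough constant $C_2$. It exists under the stated condition on $n$, and $z^{-\gamma}\geq c\,n/\log(n/\delta)$. On each $z$-cell, let $s$ be the mean of the labels in the cell, clipped to $[b,1-b]$, or $1/2$ if the cell is empty. There are at most $Cn$ cells, each of measure at least $cz^{d/\beta}$. By the Chernoff and Hoeffding inequalities, $|s-\eta|\leq z$ everywhere, except with probability at most $Cn\exp(-cnz^\gamma)\leq\delta$.

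Suppose that $|s-\eta|\leq z$ and yet $d_\infty(s,\eta)>\epsilon$. By Lemma \ref{lem:roc}(a), some $t$ satisfies $\lambda(\{|\eta-t|\leq z\})>b^2\epsilon/z$. Lemma \ref{lem:crowd}, with $m=b^2\epsilon/z$ and $w=z/b^2$, gives $H_\epsilon(\eta)\geq c\,\epsilon z^{-1-\gamma}$. We also have $H_\epsilon(\eta)\geq c\,\epsilon^{-\gamma/2}$. The geometric mean of these bounds, with weights $\gamma/(1+\gamma)$ and $1/(1+\gamma)$, is
$$H_\epsilon(\eta)\geq c\,\epsilon^{\kappa_1^\circ}z^{-\gamma}\geq c\,\epsilon^{\kappa_1^\circ}\,n/\log(n/\delta)\;.$$
This contradicts the condition on $n$ when its constant is large enough.

\paragraph{Part (ii)} Use the schedule \eqref{eq:sched} with $Q_r=(\gamma+2)^r$. On $\cB(\bar H)$, Equation \eqref{eq:Ftot} becomes $F(\cX)\leq\bar F$, where $\bar F=C^R\epsilon^{-\kappa_R^\circ}\bar H$ is known. We make two changes to \scout.
\begin{itemize}
\item We let $v_1$ be the largest dyadic number such that $v_1\leq e_1$ or $v_1^{-\gamma}\geq C_3\bar F$, for a large enough constant $C_3$. The first split costs at most $C\Lambda\bar F$.
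\item We take $\Omega_r(z)=\cX$ and $\omega_r(z)=z$ for all $r\geq2$, and query all scouts in round 1. Their expected cost is at most $4R\Lambda\ell\sigma^{-2}$. Since $\gamma\geq4$, we have $\sigma^{-2}\leq\sigma^{-\gamma/2}\leq C\bar F$.
\end{itemize}
Lemma \ref{lem:good} is unaffected. In Proposition \ref{prop:inv}, only the load of generation 1 needs a new argument. Suppose that, on $\cE$, a group of generation 1 has measure above $u=e_1/v_1$. Then $v_1>e_1$, so $v_1^{-\gamma}\geq C_3\bar F$. By \eqref{eq:pay},
$$F(\cX)\geq c\,(\sigma e_0)^{-\gamma/2}\qquad\text{and}\qquad F(\cX)\geq c\,u^{1+\gamma}(\sigma e_1)^{-\gamma/2}\;.$$
As in \eqref{eq:mean}, these give $F(\cX)\geq c\,u^\gamma e_1^{-\gamma}=c\,v_1^{-\gamma}\geq cC_3\bar F$, which is impossible for large $C_3$. So Proposition \ref{prop:inv} holds and the policy is PAC$(\epsilon,\delta)$ on $\cB(\bar H)$. The splits of rounds $r\geq2$ all fall under Case 1 of Proposition \ref{prop:split}, and we conclude as for Theorem \ref{thm:ub}.

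\paragraph{Part (iii)} Apply Steps 1 to 3 of Appendix \ref{app:lb} with $Q_r=(\gamma+2)^r$. Every $M_r$ then equals $\sigma^{-\gamma/2}=(K_0\epsilon)^{-\gamma/2-\kappa_R^\circ}$. By \eqref{eq:Hfam}, all realisations of $\eta$ lie in $\cB(\bar H)$ with $\bar H=C^R\epsilon^{-\gamma/2}$. Proposition \ref{prop:hide} gives
$$\E[\tau]\geq\xi^4\sigma^{-\gamma/2}\geq C^{-R}\,\epsilon^{-\kappa_R^\circ}\,\bar H$$
on average over $\eta$, and hence for some realisation. \qed

\end{document}
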